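\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\bb}{\bm{b}}
\newcommand{\yy}{\bm{y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Sharp Threshold for Pure Differential Privacy Composition under Hypotheses with Equal Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypothesis differential privacy, introduced by Hartmann, Bindschaedler and West, measures how well an adversary can tell apart two distributions over the databases that contain a target individual. Uncertainty within these hypotheses can improve on classic composition. We determine how large the improvement is when the hypotheses have the same marginals on every \(t\) databases and the \(i\)-th of \(k\) adaptively chosen mechanisms is \(\varepsilon_i\)-differentially private.
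For \(\delta=0\), we prove an explicit lower bound on the best guarantee that covers all such hypotheses, and show that it is attained up to an additive \(\frac32\ln(t+1)+2\). There is a sharp threshold at \(T=\sum_i\tanh(\varepsilon_i/2)\): the privacy loss is at least linear in \(T\) when \(t\) is a fixed fraction below \(T\), and exponentially small in \(T\) when \(t\) is a fixed fraction above.
For general \(\delta\), the best guarantee is one explicit function of \(t\) and the optimal classic composition bound \(E\), up to an additive \(O(\sum_i\varepsilon_i^2+\log(t+2))\). This function reaches zero at \(t=E/2\). If all \(\varepsilon_i\leq1\), \(\delta\leq1/2\) and \(E\) is large, then agreement on \(\Theta(E)\) databases is necessary and sufficient for a guarantee of smaller order than \(E\).
\end{abstract}

\begin{IEEEkeywords}
differential privacy, composition, lower bounds, bounded indistinguishability
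\end{IEEEkeywords}

\section{Introduction}
Differential privacy (DP) \cite{dmns} limits what one data release reveals about an individual, and composition theorems \cite{drv,kov,mv} extend this limit to many releases. These theorems consider an adversary that has narrowed the target's participation down to two possibilities. Hartmann, Bindschaedler and West \cite{hbw} observed that an adversary facing \(k\) different databases will often know less. In their generalized composition experiment (GCE), every database has its own membership bit, and a hypothesis is a distribution over the vector of these bits. They show that classic guarantees cover the worst pair of hypotheses, and derive better guarantees for particular pairs by matching the vectors of one hypothesis with those of the other.

They leave open how far such improvements can go. We study this question for hypotheses that differ only globally, in the sense that the target's membership in any \(t\) databases gives no evidence for either of them. The case \(t=0\) is the worst case of \cite{hbw}, and at \(t=k\) there is nothing to learn. We are interested in the optimal guarantee in between.

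\xhdr{Example}
Each of \(1000\) pharmacies publishes a \(0.1\)-DP statistic about its customers. An adversary has two hypotheses about a target. Both treat the pharmacies symmetrically, and they predict the same first \(t\) moments for the number of pharmacies that the target uses. This is the same as having equal marginals on every \(t\) databases. Classic composition gives a pure guarantee of \(100\). By our results, the best guarantee for all such hypotheses is still above \(88\) for \(t=2\). It lies between \(26\) and \(34\) for \(t=25\), and is below \(10^{-7}\) for \(t=75\).

\subsection{Summary of Contributions}
Throughout, the \(i\)-th mechanism may be any \(\varepsilon_i\)-DP mechanism.
\begin{itemize}
\item We give hypotheses for which the matching bound of \cite{hbw} is linear in \(k\), while the true pure guarantee is exponentially small in \(k\) (Sec.~\ref{sec:limitations}).
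\item Our main result is a lower bound on the pure guarantee for hypotheses that agree on every \(t\) databases. It is tight up to an additive \(\frac32\ln(t+1)+2\) for all \(k\), \(t\) and \(\varepsilon_i\). We also prove a sharp threshold at \(t=\sum_i\tanh(\varepsilon_i/2)\) (Sec.~\ref{sec:pure}).
\item We apply this to guarantees with \(\delta>0\) (Sec.~\ref{sec:applications}):
\begin{itemize}
\item Up to an additive \(O(\sum_i\varepsilon_i^2+\log(t+2))\), the optimal guarantee depends only on \(t\) and the optimal classic bound \(E\). An error of order \(\sum_i\varepsilon_i^2\) is unavoidable.
\item For \(\varepsilon_i\leq1\), \(\delta\leq1/2\) and large \(E\), the guarantee drops from \(\Omega(E)\) to \(e^{-\Omega(E)}\) at \(t=\Theta(E)\).
\end{itemize}
\end{itemize}

\section{Background \& Related Work}
\subsection{Background}
A mechanism is \(\varepsilon\)-DP if the probability of every event changes by a factor of at most \(e^{\varepsilon}\) between neighboring databases. Fix \(\varepsilon_1,\dots,\varepsilon_k>0\) and let \(B=\{0,1\}^k\). The GCE has a hidden input \(\bb\in B\). In round \(i\), the adversary adaptively picks two neighboring databases and an \(\varepsilon_i\)-DP mechanism, and sees the output on the database selected by \(b_i\). The view \(V^{\bb}\) consists of the adversary's coins and all outputs.

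\begin{definition}[\cite{hbw}]
The composition is \((\ell,\delta)\)-hypothesis differentially private (HDP) with respect to a set \(\mathcal P\) of pairs of distributions on \(B\) if
\[
\EE_{\bb\sim p_1}\Pr(V^{\bb}\in S)\leq e^{\ell}\,\EE_{\bb\sim p_0}\Pr(V^{\bb}\in S)+\delta
\]
for all \((p_0,p_1)\in\mathcal P\) and all sets \(S\) of views, and likewise with \(p_0\) and \(p_1\) exchanged.
\end{definition}

\begin{definition}
For an integer \(0\leq t\leq k\), let \(\mathcal P_t\) be the set of pairs \((p_0,p_1)\) whose marginals coincide on every set of \(t\) coordinates. For \(0\leq\delta<1\), let \(\Opt_t(\delta)\) be the least \(\ell\geq0\) such that, for every adversary, the composition is \((\ell,\delta)\)-HDP with respect to \(\mathcal P_t\).
\end{definition}

A pair lies in \(\mathcal P_t\) exactly if it gives equal expectations to all polynomials of degree at most \(t\). Clearly \(\Opt_t(\delta)\) is nonincreasing in \(t\). We write
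\begin{gather*}
\lambda_i=e^{-\varepsilon_i},\qquad \rho_i=\frac{1-\lambda_i}{1+\lambda_i}=\tanh\frac{\varepsilon_i}2,\\
T=\sum_i\rho_i,\qquad \nu=\sum_i\varepsilon_i^2,\qquad f(\bb)=\prod_{i:\,b_i=0}\lambda_i .
\end{gather*}
Randomized response reports each \(b_i\) correctly with probability \((1+\rho_i)/2\), independently. Let \(K(\cdot\mid\bb)\) be its output distribution on \(B\). The next lemma combines the reduction of \cite{kov,mv} with the duality argument of \cite{bivw}.

\begin{lemma}\label{lem:dual}
The composition is \((\ell,\delta)\)-HDP for every adversary if and only if randomized response is. Moreover, for \(\ell\geq0\):
\begin{enumerate}
\item[(a)] \(\Opt_t(\delta)\leq\ell\) if and only if for every \(S\subset B\) some polynomial \(q\) of degree at most \(t\) satisfies
\[K(S\mid\bb)\leq q(\bb)\leq e^{\ell}K(S\mid\bb)+\delta\quad\text{on }B.\]
\item[(b)] \(e^{\Opt_t(0)}=\max_{\mathcal P_t}\EE_{p_1}f/\EE_{p_0}f\). This is also the least \(R\) such that \(f\leq q\leq Rf\) on \(B\) for some \(q\) of degree at most \(t\).
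\end{enumerate}
\end{lemma}
\begin{proof}
Let \(P^0,P^1\) be the two possible output distributions in round \(i\), given the history. By DP, \(\tilde P^c=(P^c-\lambda_iP^{1-c})/(1-\lambda_i)\) is a probability distribution for \(c=0,1\). Sampling from \(\tilde P^{y_i}\), where \(y_i\) is the randomized response to \(b_i\), gives \(P^{b_i}\). Hence every view is a postprocessing of \(\yy\sim K(\cdot\mid\bb)\). The adversary can also request \(\yy\) itself.

For functions \(g_0,g_1\) on \(B\), linear programming duality says that the maximum of \(\EE_{p_1}g_1-\EE_{p_0}g_0\) over \(\mathcal P_t\) equals
\[
\min_{\deg q\leq t}\big[\max_B(g_1-q)+\max_B(q-g_0)\big].
\]
Since constants can be added to \(q\), this is at most zero exactly if some \(q\) lies between \(g_1\) and \(g_0\). This gives (a). For \(\delta=0\) it suffices to consider singletons \(S=\{\yy\}\). The function \(K(\yy\mid\cdot)\) is a multiple of \(f\) with some inputs negated, and negation preserves \(\mathcal P_t\). This gives (b).
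\end{proof}

For \(t=0\) the worst pair is \(\vec0\) versus \(\vec1\). Indeed, the outputs for any two vectors can be simulated from this pair by flipping and resampling coordinates, and the resulting inequalities can be averaged. Thus
\[E=\Opt_0(\delta)\]
is the optimal classic composition bound of \cite{kov,mv}, in line with \cite[Thm.~1]{hbw}.

\subsection{Related work}
\xhdr{Composition and uncertain adversaries}
Composition theorems have been extended to general neighborhood relations \cite{guerra} and to several simultaneous DP constraints \cite{cadir}. These results compare two fixed inputs. Distributions over inputs appear in Pufferfish privacy \cite{km}, whose composition is studied in \cite{bai}. The Wasserstein mechanism \cite{swc}, like the bound of \cite{hbw}, rests on a coupling of the two hypotheses.

\xhdr{Equal marginals and noise}
Pairs in \(\mathcal P_t\) are called \(t\)-wise indistinguishable by Bogdanov et al.\ \cite{bivw}. The closest earlier upper bounds come from comparing noise with erasures. The reduction of Duc et al.\ \cite{ddf} from noisy leakage to probing gives \((0,\Pr(N>t))\)-HDP, where \(N\) is a sum of independent Bernoulli variables with means \(\rho_i\). For mutual information, the comparison of Polyanskiy and Wu \cite{pw} replaces \(\rho_i\) by \(\rho_i^2\). It therefore already shows that \(t=O(\nu+1)\) suffices for constant \(\delta\). Neither argument applies at \(\delta=0\). In the other direction, the wiretap codes of \cite{ny} resemble our Prop.~\ref{prop:code}, with approximately equal marginals. We are not aware of an earlier determination of \(\Opt_t(0)\), or of the dependence of \(\Opt_t(\delta)\) on \(\delta\).

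\xhdr{Approximation theory}
Aggarwal and Alman \cite{aa} find the degree needed to approximate the exponential on an interval with additive error. We need relative error, on the cube, with unequal weights. On an interval, relative error is a problem of weighted potential theory \cite{st}, and we claim no novelty for the leading-order asymptotics in that special case (Lemma~\ref{lem:interval}). Borichev et al.\ \cite{bfz} use steepest descent to obtain asymptotics for the coefficients of powers of one Blaschke factor. Their first transition point is our \(T\) for equal \(\varepsilon_i\). Our Lemma~\ref{lem:coeff} uses the same classical method for a nonasymptotic bound with distinct factors, similar in form to Gurvits's capacity bound \cite{gurvits}.

\section{Limitations of the Matching Bound}
\label{sec:limitations}
The method of \cite[Sec.~V-B]{hbw} couples \(p_0\) with \(p_1\), applies classic composition to each matched pair of vectors, and averages the resulting values of \(e^{\ell}\).\footnote{When both hypotheses are composite, this average need not be a valid guarantee, although the maximum is. Let \(\varepsilon_1=\varepsilon_2=\varepsilon\), and let \(p_0\) and \(p_1\) be uniform on \(\{00,10\}\) and \(\{00,11\}\). Matching \(00\) with itself gives the average \((1+e^{\varepsilon})/2\), but the output \(11\) has the larger likelihood ratio \((1+e^{2\varepsilon})/(1+e^{\varepsilon})\). Our comparison applies to both versions.} It can give a small bound only if the supports come close to each other. Equal marginals do not force this.

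\begin{lemma}\label{lem:code}
For every \(n\geq1\) there are two distributions on \(\{0,1\}^n\) that agree on every \(\lfloor n/40\rfloor\) coordinates and whose supports are at Hamming distance more than \(n/4\).
\end{lemma}
\begin{proof}
Let \(H_2\) be the binary entropy. A maximal code with pairwise distances above \(n/4\) has at least \(2^{(1-H_2(1/4))n}>2^{0.18n}\) words. There are at most \(2^{H_2(1/40)n}<2^{0.17n}\) multilinear monomials of degree at most \(n/40\). So some nonzero signed measure on the code annihilates all of them, including the constant. Normalize its positive and negative parts.
\end{proof}

\xhdr{Example}
Take this pair with \(n=k\), and let all \(\varepsilon_i=\varepsilon\leq1/40\). For \(\delta=0\), every matching yields a bound above \(k\varepsilon/4\). In contrast, Thm.~\ref{thm:pure}(b) below, with \(u=1\) and \(T\leq k/80\), shows that the true parameter \(\ell\) satisfies \(\tanh(\ell/2)\leq e^{-k/100}\).

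\section{Optimal Composition for Equal Marginals}
\label{sec:pure}
We now determine where this kind of improvement stops. Define
\[
\Psi(t)=2\sup_{0\leq x<1}\Big[\sum_{i=1}^k\artanh(\rho_ix)-t\artanh x\Big].
\]
Note that \(\Psi(0)=\sum_i\varepsilon_i\) is the simple composition bound.

\begin{theorem}\label{thm:pure}
Let \(\varepsilon_1,\dots,\varepsilon_k>0\) and \(0\leq t\leq k\).
\begin{enumerate}
\item[(a)] \(\Psi(t)\leq\Opt_t(0)\leq\Psi(t)+\frac32\ln(t+1)+2\).
\item[(b)] For every \(u>0\),
\[
\tanh\frac{\Opt_t(0)}2\leq e^{-(t+1)u}\prod_{i=1}^k e^{\arsinh(\rho_i\sinh u)}.
\]
\end{enumerate}
\end{theorem}

For \(t=k-1\) and \(u\to\infty\), the bound in (b) becomes \(\prod_i\rho_i\). It is attained by the uniform distributions on the vectors of even and of odd weight.

The proof uses the Blaschke factors
\[\varphi_i(z)=\frac{z+\lambda_i}{1+\lambda_iz}.\]
For \(a=\frac{1-x}{1+x}\) we have \(\varphi_i(a)=\frac{1-\rho_ix}{1+\rho_ix}\), and hence
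\begin{equation}\label{eq:psi}
e^{-\Psi(t)}=\inf_{0<a<1}a^{-t}\prod_{i=1}^k\varphi_i(a).
\end{equation}
It also uses the Schwarz lemma in the following form. If \(F\) is analytic on the closed unit disc and vanishes to order at least \(n\) at \(a\in(0,1)\), then dividing by \((\frac{z-a}{1-az})^n\) shows that
\begin{equation}\label{eq:schwarz}
|F(0)|\leq a^n\max_{|z|=1}|F(z)|.
\end{equation}

\begin{proof}[Proof of the lower bound]
Let \(q\) be multilinear of degree at most \(t\), with \(f\leq q\leq Rf\). Fix \(a\in(0,1)\), put \(\kappa_i=\varphi_i(a)\), and define
\begin{gather*}
h_i^0(z)=-\frac{(1-\kappa_ia)^2}{a}\,z,\qquad h_i^1(z)=(1-\kappa_iz)^2,\\
F(z)=(1-az)^{-2k}\sum_{\bb\in B}q(\bb)\prod_{i=1}^kh_i^{b_i}(z).
\end{gather*}
We check three properties of \(F\).

First, \(F(0)=q(\vec1)\geq1\).

Second, the monomial \(\prod_{i\in I}b_i\) contributes a multiple of \(\prod_{i\in I}h_i^1\prod_{i\notin I}(h_i^0+h_i^1)\) to the sum. Each \(h_i^0+h_i^1\) vanishes at \(a\), so \(F\) vanishes there to order at least \(k-t\).

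Third, \(\lambda_i(1-\kappa_ia)=\kappa_i-a\). For \(|z|=1\) this gives
\begin{align*}
\lambda_i|h_i^0|+|h_i^1|
&=\tfrac1a(\kappa_i-a)(1-\kappa_ia)+1+\kappa_i^2-2\kappa_i\re z\\
&=\tfrac{\kappa_i}{a}\,|1-az|^2.
\end{align*}
Since \(|q|\leq Rf\), we get \(|F|\leq R\prod_i(\kappa_i/a)\) on the unit circle.

Now \eqref{eq:schwarz} yields \(1\leq Ra^{-t}\prod_i\kappa_i\). The claim follows from \eqref{eq:psi} and Lemma~\ref{lem:dual}(b).
\end{proof}

\begin{proof}[Proof sketch for the upper bounds]
For (a), we take the Fej\'er mean of order \(t\) of \(\prod_i\varphi_i^{b_i}\) at \(z=1\). Multiplied by \(f(\bb)\), it is a polynomial of degree at most \(t\) in \(\bb\). The mean is at most one, and the main work is to bound it from below for all \(\bb\). For (b), we apply \eqref{eq:schwarz} to a function built from \(p_1-p_0\). The full proofs are in Appendix~\ref{app:pure}.
\end{proof}

To interpret \(\Psi\), define for \(A\geq0\)
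\[
\Phi(A,t)=\sup_{0\leq x<1}\,[Ax-2t\artanh x].
\]
This function is 1-Lipschitz in \(A\). It equals \(A\) at \(t=0\) and vanishes exactly for \(t\geq A/2\). In between, the maximizer is \(x=\sqrt{1-2t/A}\). Convexity gives \(\rho_ix\leq\artanh(\rho_ix)\leq\varepsilon_ix/2\), so
\begin{equation}\label{eq:sandwich}
\Phi(2T,t)\leq\Psi(t)\leq\Phi\big(\textstyle\sum_i\varepsilon_i,\,t\big).
\end{equation}

\begin{corollary}\label{cor:threshold}
Let \(0<\eta<1\). If \(t\leq(1-\eta)T\), then \(\Opt_t(0)\geq\frac43\eta^{3/2}T\). If \(t+1\geq(1+\eta)T\), then \(\tanh(\Opt_t(0)/2)\leq\exp(-\frac45\eta^{3/2}T)\).
\end{corollary}
\begin{proof}
For the first claim take \(x=\sqrt\eta\) in \(\Phi(2T,t)\). The power series of \(x-(1-x^2)\artanh x\) starts with \(\frac23x^3\) and has nonnegative coefficients. For the second take \(u=\sqrt\eta\) in Thm.~\ref{thm:pure}(b), and use \(\arsinh s\leq s\) and \(\sinh u\leq u+u^3/5\).
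\end{proof}

\section{Applications}
\label{sec:applications}
\subsection{Converting Classic Bounds into HDP Bounds}
\xhdr{Motivation}
A data curator will usually fix some \(\delta>0\) and compute the classic bound \(E\). The next theorem converts this one number into the optimal guarantee for \(\mathcal P_t\), up to an additive error.

\begin{theorem}\label{thm:approx}
Let \(\varepsilon_1,\dots,\varepsilon_k>0\), \(0\leq\delta<1\), \(0\leq t\leq k\) and \(E=\Opt_0(\delta)\). Then
\begin{align*}
\Opt_t(\delta)&\geq\Phi(E,t)-9\nu-3,\\
\Opt_t(\delta)&\leq\Phi(E,t)+16\nu+\tfrac32\ln(t+1)+10.
\end{align*}
Moreover, let \(A=E+16\nu+8\) and \(0<\eta<1\). If \(t\geq(1+\eta)A/2\), then \(\tanh(\Opt_t(\delta)/2)\leq\exp(-\frac25\eta^{3/2}A)\).
\end{theorem}
\begin{proof}[Proof sketch]
The likelihood \(K(\yy\mid\bb)\) is the exponential of an affine function of \(\bb\). Values of this function outside an interval of length about \(E\) can be charged to \(\delta\), and inside the interval we use Thm.~\ref{thm:pure}. For the lower bound we use outputs whose classic privacy loss is close to \(E\), and let all membership bits be independent with a common bias. See Appendix~\ref{app:approx}.
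\end{proof}

Thus, whenever \(E/(\nu+1)\to\infty\), we have \(\Opt_t(\delta)=\Phi(E,t)+o(E)\), with a sharp threshold at \(t=E/2\). For orientation, advanced composition with small \(\varepsilon_i\) gives a bound of order \(\nu+\sqrt{\nu\ln(1/\delta)}\), and this is the regime in which the square-root term is large and dominates. Outside this regime, the error term is needed (proof in Appendix~\ref{app:rest}):

\begin{proposition}\label{prop:error}
Fix \(0<\delta<1\). Let all \(\varepsilon_i=k^{-1/4}\) and \(t=\lceil\nu/7\rceil\). For large \(k\) we have \(\Opt_t(\delta)=0\), whereas \(\Phi(E,t)=\Omega(\nu)\).
\end{proposition}

\subsection{How Much Agreement Is Needed}
\xhdr{Motivation}
If \(\nu\) is comparable to \(E\), the lower bound in Thm.~\ref{thm:approx} can be vacuous. A different example covers this case. We form groups of databases that are large enough to transmit one bit each, and place the code of Lemma~\ref{lem:code} on the groups (proof in Appendix~\ref{app:rest}).

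\begin{proposition}\label{prop:code}
Let all \(\varepsilon_i\leq1\), \(\delta\leq1/2\) and \(n=\lfloor\nu/73\rfloor\). If \(t\leq n/40\), then \(\Opt_t(\delta)\geq n-2\).
\end{proposition}

\begin{corollary}
There are absolute constants \(c,C>0\) such that the following holds whenever all \(\varepsilon_i\leq1\), \(0\leq\delta\leq1/2\) and \(E\geq C\). If \(t\leq cE\), then \(\Opt_t(\delta)\geq cE\). If \(t\geq CE\), then \(\Opt_t(\delta)\leq e^{-cE}\).
\end{corollary}
\begin{proof}
If \(\nu>E/100\), the first claim follows from Prop.~\ref{prop:code}. Otherwise Thm.~\ref{thm:approx}, with \(x=1/2\) in \(\Phi\), gives \(\Opt_t(\delta)\geq0.41E-t\ln3-3\). For the second claim, Prop.~\ref{prop:code} with \(t=0\) shows \(\nu\leq73(E+3)\). Hence \(E\leq A=O(E)\), and the last part of Thm.~\ref{thm:approx} applies with \(\eta=1/2\).
\end{proof}

\xhdr{Approximate mechanisms}
Our lower bounds remain valid if the \(i\)-th mechanism may be \((\varepsilon_i,\delta_i)\)-DP, since this class is larger. The upper bounds, with the same \(E\), hold after adding \(\sum_i\delta_i\) to the final \(\delta\). This is because every such mechanism is a postprocessing of one that reveals \(b_i\) with probability \(\delta_i\) and otherwise runs randomized response \cite{kov,mv}.

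\section{Conclusions}
For hypotheses with equal marginals, the true guarantee in the GCE can be exponentially small where the matching bound is linear. We determined the optimal pure guarantee for this class up to a logarithmic additive term, and found that it collapses at \(t=\sum_i\tanh(\varepsilon_i/2)\). For \(\delta>0\), the collapse happens at half the classic bound, provided that this bound is much larger than \(1+\sum_i\varepsilon_i^2\). When the two are comparable, we locate the transition only up to a constant factor, and only for \(\varepsilon_i\leq1\) and \(\delta\leq1/2\). Finding that constant remains open.

\appendices

\section{Proof of the Upper Bounds in Thm.~\ref{thm:pure}}
\label{app:pure}
For \(I\subset\{1,\dots,k\}\), write
\[
g(z)=\prod_{i\in I}\varphi_i(z)=\sum_{j\geq0}g_jz^j,\qquad\tau=\sum_{i\in I}\rho_i.
\]
The coefficients \(g_j\) are real and decay geometrically. We have \(|g|=1\) on the unit circle, \(g(1)=1\) and \(g'(1)=\tau\).

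\begin{lemma}\label{lem:coeff}
For every integer \(0\leq j\leq\tau\),
\[
g_j\geq\frac1{6\sqrt{j+1}}\,\inf_{0<a<1}a^{-j}g(a)>0.
\]
\end{lemma}
\begin{proof}
Since \(g\) is nondecreasing on \([0,1]\), the infimum is at least \(g(0)>0\), with equality for \(j=0\). So let \(j\geq1\) and \(F(z)=z^{-j}g(z)\). We move the Cauchy integral for \(g_j\) to a curve on which \(F\) is positive.

\xhdr{The curve}
Let \(z=re^{\ii\theta}\) with \(0<r\leq1\) and \(0<\theta<\pi\). Direct computation gives
\begin{align*}
\im\varphi_i(z)&=\frac{(1-\lambda_i^2)\,r\sin\theta}{|1+\lambda_iz|^2},\\
1-|\varphi_i(z)|^2&=\frac{(1-\lambda_i^2)(1-r^2)}{|1+\lambda_iz|^2}.
\end{align*}
By the first identity, \(\omega_i=\arg\varphi_i(z)\) lies in \((0,\pi)\). The function \(H(r,\theta)=\sum_{i\in I}\omega_i-j\theta\) is an argument of \(F\), and it has three properties.
\begin{itemize}
\item For \(r<1\), the second identity gives \(\partial_\theta\ln|\varphi_i|<0\). By the Cauchy--Riemann equations, \(\partial_rH>0\).
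\item For \(r=1\), we have \(\partial_\theta\omega_i=(1-\lambda_i^2)/|1+\lambda_iz|^2>\rho_i\), and \(\omega_i\to0\) as \(\theta\to0\). Hence \(H(1,\theta)>(\tau-j)\theta\geq0\).
\item Since \(\varphi_i(0)>0\), we have \(\omega_i=O(r\sin\theta)\) as \(r\to0\), uniformly in \(\theta\). So there is \(r_0>0\) with \(H(r_0,\theta)<0\) for all \(\theta\).
\end{itemize}
Therefore \(H(r(\theta),\theta)=0\) defines a smooth function \(r(\theta)\in(r_0,1)\), and \(F>0\) on the curve \(z(\theta)=r(\theta)e^{\ii\theta}\).

The number \(\pi g_j\) is the imaginary part of \(\int F\,dz/z\) over the upper unit semicircle. Apply Cauchy's theorem to the region between the semicircle and the curve, restricted to \(s\leq\theta\leq\pi-s\). The two radial sides contribute terms \(\int\im F\,dr/r\). These tend to zero as \(s\to0\), because \(F\) is real on the real axis and \(r>r_0\). On the curve, \(\im(F\,dz/z)=F\,d\theta\). Thus
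\begin{equation}\label{eq:descent}
g_j=\frac1\pi\int_0^\pi F(z(\theta))\,d\theta.
\end{equation}

\xhdr{The size of \(F\) on the curve}
We have
\[
\varphi_i(z)-\varphi_i(r)=\frac{(1-\lambda_i^2)(z-r)}{(1+\lambda_iz)(1+\lambda_ir)}.
\]
Here \(\arg(z-r)=\frac\pi2+\frac\theta2\) and \(0\leq\arg(1+\lambda_iz)\leq\frac\theta2\). So the difference has its argument in \([\frac\pi2,\frac\pi2+\frac\theta2]\), which implies
\begin{align*}
\varphi_i(r)&\leq\re\varphi_i(z)+\tan(\theta/2)\im\varphi_i(z)\\
&\leq|\varphi_i(z)|\,e^{\omega_i\tan(\theta/2)}.
\end{align*}
On the curve, \(\sum_{i\in I}\omega_i=j\theta\). Multiplying over \(i\in I\) gives
\[
F(z(\theta))\geq e^{-j\theta\tan(\theta/2)}F(r(\theta)).
\]
For \(\theta\leq1/\sqrt j\), the exponential factor is at least \(e^{-\tan(1/2)}>\pi/6\). Restricting \eqref{eq:descent} to this range proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in (a)]
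Let \(n=t+1\) and
\[\Lambda(g)=\sum_{j=0}^{t}(n-j)g_j.\]
We claim that for every \(I\),
\begin{equation}\label{eq:fejer}
\frac{e^{-\Psi(t)}}{6\sqrt n}\leq\Lambda(g)\leq n.
\end{equation}
The number \(\Lambda(g)/n\) is the average of \(g\) over the unit circle against the Fej\'er kernel, which gives the upper bound. For the lower bound there are two cases.

If \(\tau>t\), Lemma~\ref{lem:coeff} shows that all terms of \(\Lambda(g)\) are positive, so \(\Lambda(g)\geq g_t\). Since \(g(a)\geq\prod_{i=1}^k\varphi_i(a)\) on \((0,1)\), the lemma and \eqref{eq:psi} give the claim.

If \(\tau\leq t\), we use that every integer \(m\) satisfies
\[
2\max(m,0)=m+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos m\theta}{1-\cos\theta}\,d\theta.
\]
Set \(m=n-j\), multiply by \(g_j\) and sum over all \(j\geq0\). As \(\sum_jg_j=1\) and \(\sum_jjg_j=\tau\), we obtain
\[
2\Lambda(g)=n-\tau+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\re\big(e^{-\ii n\theta}g(e^{\ii\theta})\big)}{1-\cos\theta}\,d\theta.
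\]
The integrand is nonnegative, so \(\Lambda(g)\geq1/2\). Since \(\Psi(t)\geq0\), this proves \eqref{eq:fejer}.

Now let \(q(\bb)=f(\bb)\Lambda(\prod_i\varphi_i^{b_i})\). For \(\bb\in B\),
\[
f(\bb)\prod_i\varphi_i(z)^{b_i}=\Big(\prod_i\lambda_i\Big)\prod_i\Big(1+b_i\Big(\frac{\varphi_i(z)}{\lambda_i}-1\Big)\Big).
\]
Each \(\varphi_i/\lambda_i-1\) vanishes at \(z=0\), so the coefficient of \(z^j\) has degree at most \(j\) in \(\bb\). Hence \(q\) has degree at most \(t\). By \eqref{eq:fejer}, a multiple of \(q\) lies between \(f\) and \(6n^{3/2}e^{\Psi(t)}f\). Lemma~\ref{lem:dual}(b) and \(\ln6<2\) finish the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let \(a=e^{-u}\), \(v_i=\arsinh(\rho_i\sinh u)\) and \(m_i=e^{-v_i}\). This time, define
\[
h_i^0(z)=\lambda_i\frac{m_i+z}{1+m_iz},\qquad h_i^1(z)=\frac{m_i-z}{1-m_iz}.
\]
These two functions agree at \(a\), because
\[
\frac{(m_i-a)(1+m_ia)}{(m_i+a)(1-m_ia)}=\frac{\sinh u-\sinh v_i}{\sinh u+\sinh v_i}=\lambda_i.
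\]
For \((p_0,p_1)\in\mathcal P_t\), let
\[
F(z)=\sum_{\bb\in B}\big(p_1(\bb)-p_0(\bb)\big)\prod_ih_i^{b_i}(z).
\]
Expand the product using \(h_i^{b_i}=h_i^0+b_i(h_i^1-h_i^0)\). Monomials of degree at most \(t\) in \(\bb\) cancel. All others have coefficients that vanish to order at least \(t+1\) at \(a\). On the unit circle the product has modulus \(f(\bb)\), and at zero it equals \(f(\bb)\prod_im_i\). So \eqref{eq:schwarz} gives
\[
\frac{|\EE_{p_1}f-\EE_{p_0}f|}{\EE_{p_1}f+\EE_{p_0}f}\leq\frac{a^{t+1}}{\prod_im_i}.
\]
By Lemma~\ref{lem:dual}(b), the maximum of the left side over \(\mathcal P_t\) is \(\tanh(\Opt_t(0)/2)\).
\end{proof}

\section{Proof of Thm.~\ref{thm:approx}}
\label{app:approx}
We first transfer Thm.~\ref{thm:pure} to an interval. For \(A>0\), let \(L(A,t)\) be the least \(\ell\) for which some univariate polynomial \(Q\) of degree at most \(t\) satisfies
\begin{equation}\label{eq:interval}
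e^{w/2}\leq Q(w)\leq e^{\ell+w/2}\quad\text{for }|w|\leq A.
\end{equation}
A constant \(Q\) shows that \(L(A,t)\leq A\).

\begin{lemma}\label{lem:interval}
For all \(A>0\), \(t\geq0\) and \(u>0\),
\begin{gather*}
\Phi(A,t)\leq L(A,t)\leq\Phi(A,t)+\tfrac32\ln(t+1)+2,\\
\tanh(L(A,t)/2)\leq\exp\big(\tfrac A2\sinh u-(t+1)u\big).
\end{gather*}
\end{lemma}
\begin{proof}
Let \(\ell_m\) be \(\Opt_t(0)\) for \(m>t\) mechanisms with parameter \(A/m\) each. Then \(f\) is a multiple of \(e^{w/2}\), where \(w=\frac Am\sum_i(2b_i-1)\). So \(\ell_m\leq L(A,t)\) by Lemma~\ref{lem:dual}(b).

Conversely, average the polynomial of Lemma~\ref{lem:dual}(b) over all permutations of the coordinates. The result is a polynomial in \(w\) of degree at most \(t\) \cite{mp}. After scaling, it satisfies \eqref{eq:interval} with \(\ell=\ell_m\) on a grid of spacing \(2A/m\). Interpolation at \(t+1\) well-separated grid points shows that its coefficients stay bounded as \(m\to\infty\). Passing to a subsequence gives \(L(A,t)\leq\liminf_m\ell_m\).

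Hence \(\ell_m\to L(A,t)\). Since also \(2T\to A\), the claims follow from Thm.~\ref{thm:pure} and \eqref{eq:sandwich}.
\end{proof}

Next we relate \(E\) to the tail of a sum of random signs. Put
\[
W(\yy,\bb)=\sum_i\varepsilon_i(2y_i-1)(2b_i-1),\quad Z=\prod_i\cosh\frac{\varepsilon_i}2.
\]
Then \(K(\yy\mid\bb)=e^{W(\yy,\bb)/2}/(2^kZ)\). For uniform \(\yy\) and any \(\bb\), the variable \(W(\yy,\bb)\) is distributed as \(W=\sum_i\varepsilon_i\sigma_i\) with independent uniform signs \(\sigma_i\). Write \(x_+=\max(x,0)\) and \(G(w)=\EE(W-w)_+\).

\begin{lemma}\label{lem:tail}
\leavevmode
\begin{enumerate}
\item[(a)] \(G(w)e^{w^2/(4\nu)}\) is nonincreasing for \(w\geq0\).
\item[(b)] If \(w\geq4\nu\), then \(\EE[e^{(W-w)_+}-1]\leq2G(w)\).
\item[(c)] \(G(E)\leq Z\delta\). If \(E\geq4\nu\), then \(Z\delta\leq2e^{E/2}G(E)\).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Conditioning on all signs but \(\sigma_i\) gives
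\begin{align*}
\EE[\sigma_i(W-w)_+]&\leq\varepsilon_i\Pr(W>w\mid\sigma_i=1)\\
&\leq2\varepsilon_i\Pr(W>w).
\end{align*}
Hence \(wG(w)\leq\EE[W(W-w)_+]\leq2\nu\Pr(W>w)\). The function \(G\) is continuous and piecewise linear, with derivative \(-\Pr(W>w)\), so the claim follows.

(b) By (a), \(G(w+s)\leq e^{-2s}G(w)\) for \(s\geq0\). Now use \(e^{x_+}-1=x_++\int_0^\infty e^s(x-s)_+\,ds\).

(c) By definition, \(E\) is the least \(\ell\geq0\) for which
\begin{multline*}
\sum_{\yy}\big(K(\yy\mid\vec1)-e^{\ell}K(\yy\mid\vec0)\big)_+\\
=Z^{-1}e^{\ell/2}\,\EE\big[2\sinh\big((W-\ell)_+/2\big)\big]
\end{multline*}
is at most \(\delta\). If \(E>0\), continuity gives equality at \(\ell=E\). Both claims follow from (b) and \(x\leq2\sinh(x/2)\leq e^x-1\) for \(x\geq0\).
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let \(A=E+16\nu+8\) and \(t'=\min(t,\lfloor A\rfloor)\). Take \(Q\) of degree at most \(t'\) that satisfies \eqref{eq:interval} with \(\ell=L(A,t')\leq A\). Then \(|Q|\leq e^{3A/2}\) on \([-A,A]\). For \(|w|>A\), the extremal property of Chebyshev polynomials gives
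\[
|Q(w)|\leq e^{3A/2}(2|w|/A)^{t'}\leq e^{3A}e^{|w|-A}.
\]
With \(D(w)=2e^{3A}e^{|w|-A}\mathbf 1_{|w|>A}\), we thus have for all real \(w\)
\[
e^{w/2}-D(w)\leq Q(w)\leq e^{\ell+w/2}+D(w).
\]
Note that \(e^{w-A}\mathbf 1_{w>A}\leq e^{(w-A+1)_+}-1\), and that \((A-1)^2-E^2\geq16\nu(A-1)\). By the symmetry of \(W\) and Lemma~\ref{lem:tail},
\[
\EE D(W)\leq8e^{3A}G(A-1)\leq8e^{4-A}G(E)\leq Z\delta/2.
\]
Therefore, for each \(S\subset B\), the polynomial
\[
q(\bb)=\frac\delta2+\frac1{2^kZ}\sum_{\yy\in S}Q(W(\yy,\bb))
\]
satisfies the condition of Lemma~\ref{lem:dual}(a). This proves \(\Opt_t(\delta)\leq L(A,t')\).

We have \(\Phi(A,t')=\Phi(A,t)\), since both vanish if \(t'\neq t\). Also \(\Phi(A,t)\leq\Phi(E,t)+16\nu+8\). Lemma~\ref{lem:interval} now gives the additive upper bound. If \(t\geq(1+\eta)A/2\), then \(t'+1\geq(1+\eta)A/2\). The last claim of the theorem follows from Lemma~\ref{lem:interval} with \(u=\sqrt\eta\), as in Cor.~\ref{cor:threshold}.
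\end{proof}

\begin{proof}[Proof of the lower bound]
Since \(\Phi(E,t)\leq E\), we may assume \(E\geq9\nu+3\). Let
\[
S=\{\yy: E-8\nu<W(\yy,\vec1)\leq E+1\},\qquad\mu=|S|/2^k.
\]
For \(W=W(\yy,\vec1)\) we have pointwise
\[(W-E+8\nu)_+\leq(E+1)\big(\mathbf 1_S+(W-E)_+\big).\]
Lemma~\ref{lem:tail}(a) gives \(G(E-8\nu)\geq e^{2E}G(E)\). Taking expectations, and using \(E\geq3\) and Lemma~\ref{lem:tail}(c), we get
\begin{align}
\mu&\geq\Big(\frac{e^{2E}}{E+1}-1\Big)G(E)\notag\\
&\geq2e^{E+1/2}G(E)\geq Z\delta e^{(E+1)/2}.\label{eq:mass}
\end{align}
In particular \(\mu>0\) if \(\delta>0\). If \(\delta=0\), then \(E=\sum_i\varepsilon_i\) and \(\vec1\in S\), so again \(\mu>0\).

For \(\theta\in[-1,1]\), let \(\EE_\theta\) denote expectation over independent bits \(b_i\) with mean \((1+\theta)/2\). Jensen's inequality and Hoeffding's lemma give
\[
e^{\theta W(\yy,\vec1)/2}\leq\EE_\theta e^{W(\yy,\bb)/2}\leq e^{\theta W(\yy,\vec1)/2+\nu/8}.
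\]
Put \(J(\theta)=\EE_\theta K(S\mid\bb)\). Since \(0<W(\yy,\vec1)\leq E+1\) on \(S\), \eqref{eq:mass} implies \(J(\theta)\geq\delta\). Since \(|W(\yy,\vec1)-E|\leq8\nu+1\) on \(S\), we also have
\begin{equation}\label{eq:J}
e^{-4\nu-1/2}\leq\frac{ZJ(\theta)}{\mu\,e^{\theta E/2}}\leq e^{4\nu+1/2+\nu/8}.
\end{equation}
Let \(\ell=\Opt_t(\delta)\), and let \(q\) be the polynomial that Lemma~\ref{lem:dual}(a) provides for \(S\). Then \(\EE_\theta q\) is a polynomial of degree at most \(t\) in \(\theta\), and
\[
J(\theta)\leq\EE_\theta q\leq e^{\ell}J(\theta)+\delta\leq2e^{\ell}J(\theta).
\]
Substitute \(w=\theta E\) and rescale. By \eqref{eq:J}, we obtain \(L(E,t)\leq\ell+9\nu+2\). Lemma~\ref{lem:interval} completes the proof.
\end{proof}

\section{Proofs of Props.~\ref{prop:error} and \ref{prop:code}}
\label{app:rest}
\begin{proof}[Proof of Prop.~\ref{prop:error}]
Here \(\nu=\sqrt k\). For \(\yy\sim K(\cdot\mid\vec1)\), the classic privacy loss \(W(\yy,\vec1)\) has mean \(\sum_i\varepsilon_i\rho_i=(\frac12+o(1))\nu\) and variance at most \(\nu\). Chebyshev's inequality gives \(E=(\frac12+o(1))\nu\). So \(2t/E\to4/7\), and \(\Phi(E,t)=\Omega(\nu)\).

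For the other claim we use the truncation idea of van Dam \cite{vandam}. Choose \(\gamma_i\in(0,\pi/4)\) with \(\sin2\gamma_i=\rho_i\), and let \(\sigma_i=(2y_i-1)(2b_i-1)\). Then
\[
\sqrt{K(\yy\mid\bb)}=2^{-k/2}\prod_i(\cos\gamma_i+\sigma_i\sin\gamma_i).
\]
Let \(h(\yy,\bb)\) consist of the terms of this expansion with at most \(t/2\) signs. By Parseval's identity, \(\sum_{\yy}h^2\leq1\) and \(\sum_{\yy}(\sqrt K-h)^2=\Pr(N>t/2)\). Here \(N\) is a sum of independent Bernoulli variables with means
\[\sin^2\gamma_i=\tfrac12\big(1-1/\cosh(\varepsilon_i/2)\big)\leq\varepsilon_i^2/16.\]
Since \(t/2\geq\nu/14\), we have \(\Pr(N>t/2)\to0\). By Cauchy--Schwarz, \(\sum_{\yy}|K-h^2|\leq2\sqrt{\Pr(N>t/2)}\) for every \(\bb\). But \(h^2\) has degree at most \(t\) in \(\bb\). Hence the total variation distance between the two output distributions tends to zero uniformly over \(\mathcal P_t\), and is eventually below \(\delta\).
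\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:code}]
Assume \(n\geq1\). Greedily form \(n\) disjoint groups of coordinates, each with \(\sum\varepsilon_i^2\in[72,73)\). Take the pair from Lemma~\ref{lem:code}, copy its \(j\)-th bit to all coordinates of group \(j\), and set the remaining coordinates to zero. The resulting pair \((p_0,p_1)\) lies in \(\mathcal P_t\). For \(\bb\) and \(\bb'\) in the two supports,
\begin{align*}
\sum_{\yy}\sqrt{K(\yy\mid\bb)K(\yy\mid\bb')}&=\prod_{i:\,b_i\neq b_i'}\frac1{\cosh(\varepsilon_i/2)}\\
&\leq e^{-2n},
\end{align*}
because they differ on more than \(n/4\) groups and \(\cosh(\varepsilon/2)\geq1+\varepsilon^2/8\geq e^{\varepsilon^2/9}\) for \(\varepsilon\leq1\). Let \(P_0,P_1\) be the output distributions of randomized response under \(p_0,p_1\). By subadditivity of the square root,
\[
\sum_{\yy}\min(P_0,P_1)\leq\sum_{\yy}\sqrt{P_0P_1}\leq2^ne^{-2n}\leq e^{-n}.
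\]
For \(S=\{P_1>P_0\}\), an \((\ell,\delta)\) guarantee thus requires \(1-e^{-n}\leq e^{\ell-n}+1/2\). Since \(\ell\geq0\), this gives \(\ell\geq n-\ln4\).
\end{proof}

\end{document}
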